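\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round]{natbib}

\newtheorem{de}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newtheorem{hypothesis}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\tr}{\operatorname{tr}}
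\newcommand{\pf}{\noindent\textbf{Proof}: }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{Operator-valued Kernel Ridge Regression\\ at a Prescribed Regularization Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask which estimators can be obtained from ridge regression with
an operator-valued kernel when the ratio $M=\kappa^2/\lambda$ of the kernel bound
to the regularization parameter is prescribed. Inputs range over a countable set,
and responses lie in a subspace of infinite codimension of the output space, as
they do in functional least squares classification. Take any estimator that is
linear in the responses, does not amplify them on the sample, and has RKHS norm
at most $\gamma\ge1$ times their root mean square, for a kernel bounded by one.
We construct a single kernel whose ridge regression makes exactly the same
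out-of-sample predictions on every sample of $n$ distinct inputs. The ratio
needed in the worst case is of order $\gamma^2+n^2/\log^2(2+n/\gamma)$, and it is
$(16+o(1))\gamma^2$ as $\gamma/n\to\infty$. For classes of VC dimension $d\ge2$
on $N=q^d$ points, $q$ a prime power, with noisy labels and random tie-breaking,
we deduce that the best worst-case squared error is of order
$\min\{1,n^{-1/(d+1)}+N^{1-1/d}/M\}$ when $n^2\le N^{1-1/d}$. Finally, for
noiseless labels and constant squared error, a bounded number of examples can
replace the order $M$ examples that all bounded separable, multiplication and
matrix-valued kernels need, and this order is the largest possible.
\end{abstract}

\section{Introduction}

In this paper, we study regularized least squares with function-valued outputs,
and we determine how much freedom the choice of the kernel leaves once the amount
of regularization is fixed. A scalar-valued kernel only says how similar two
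inputs are. An operator-valued kernel also says how the parts of the output
interact, and with an infinite-dimensional output space there is much room for
such interactions.

Building on \citet{MP05}, \citet{K16} developed this method for functional data.
They proved a generalization bound for kernels that satisfy
$\|K(x,x)\|\le\kappa^2$, without any trace condition. The kernel and the
regularization parameter $\lambda$ enter their bound only through the ratio
\[
M=\kappa^2/\lambda ,
\]
and the bound is informative only if the sample size $n$ is much larger than $M$.
They also applied the method to classification, by replacing the labels $\pm1$
with the functions $\pm h$ for a fixed function $h$ \citep[see also][]{K11}. This
is functional regularized least squares classification (FRLSC). In their
Section~5.5 they argue, from the size of the feature space, that operator-valued
kernels should classify better than scalar-valued ones, and their sound
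recognition experiment points the same way.

The label $\pm h$ contains no more information than the label $\pm1$, so it is
not clear what can be gained. Our starting point is that it also asks the output
to vanish in every direction orthogonal to $h$. Each training input therefore
contributes a quadratic penalty of its own. We show that these penalties, each of
which sees only one input, can together act as a regularizer that depends on the
whole set of inputs in an arbitrary way, provided the inputs are distinct. We
compute, up to universal constants and asymptotically with the exact constant,
the ratio $M$ needed to imitate linear estimators by this means. This gives
matching upper and lower bounds on what FRLSC can achieve in squared loss.

The results describe the limits of the method. Our kernels depend on $n$ and are
far too large to be used in practice.

We proceed in the following order. Section~\ref{sec:context} reviews earlier work
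and lists our contributions, and Section~\ref{sec:notation} fixes the setting.
Section~\ref{sec:real} contains the main theorem, the kernel construction and the
matching lower bounds. In Section~\ref{sec:class} we apply the theorem to
classification. The remaining proofs are in the appendices.

\section{The Interplay of Fixed and Data-dependent Kernels}
\label{sec:context}

Much of the recent theory of ridge regression with infinite-dimensional outputs
concerns a scalar kernel times the identity, for which optimal rates are known
\citep{Li23,Meunier24}. The stability bounds of \citet{AK13} and \citet{K16}
cover general bounded kernels. These works analyze a given kernel, whereas we
optimize over all kernels.

For one fixed design, it is classical that symmetric shrinking smoothers solve
penalized least squares problems \citep{BHT89}. The penalty then depends on the
design. Kernels that are rebuilt from the inputs are also common in
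semi-supervised learning \citep{SNB05}. Our question is different, because one
kernel has to be chosen before the inputs are seen and has to serve for all
designs.

The order of these choices matters. Classes of small VC dimension may have no
representation of low dimension or large margin \citep{BES02,AMY16}. The work
closest to our application is that of \citet{KMS20}. They show that every class
of VC dimension $d$ can be approximated to accuracy $\epsilon$ with dimension and
norm at most of order $d(C/\epsilon)^d$, \emph{if} the kernel may depend on the
input distribution. They also show that the norm needed for an exact,
distribution-free representation can be arbitrarily larger. We find that, for a
suitable fixed operator-valued kernel, the first quantity governs the number of
examples and the second governs only the ratio $M$.

Our contributions, under the assumptions of Section~\ref{sec:notation}, are the
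following:
\begin{itemize}
\item we show that every linear estimator obeying the two elementary norm
inequalities of ridge regression agrees with an operator-valued kernel ridge
regression, out of sample and on samples of $n$ distinct inputs, and we determine
the worst-case ratio $M$ that this requires (Theorem~\ref{th:main});
\item we bound the squared error of the best FRLSC, with random tie-breaking, on
VC classes with label noise, and we show that the bound is tight in both $n$ and
$M$ on sufficiently large finite domains (Theorems~\ref{th:upper}
and~\ref{th:tight});
\item we show that, for noiseless labels and constant squared error, the largest
possible saving in examples over scalar kernels is of order $M$, and that the
class attaining it is out of reach of bounded separable, multiplication and
matrix-valued kernels (Proposition~\ref{pr:scalar} and Theorem~\ref{th:finite}).
\end{itemize}

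Several of our tools come from elsewhere. Letting each example penalize its own
set of coordinates goes back to \citet{SSSS10}. Our kernel contains an electrical
network on a lattice of subsets, modeled on the learning graphs of
\citet{Belovs12}, and one of our lower bounds uses the polynomial method
\citep{Beals01}. The leave-one-out estimate is of the kind used by
\citet{Zhang03} and \citet{MR22}. Counting arguments and finite geometries are
standard sources of hard classes \citep{BES02,AMY16}.

\section{Notations and Conventions}
\label{sec:notation}

All Hilbert spaces are real and separable, and $\cL(\W,\Y)$ is the space of
bounded operators from $\W$ to $\Y$. The letter $C$ stands for universal
constants, and $a\asymp b$ means $a/C\le b\le Ca$. The input set $\X$ is
countable, for instance a countable family of curves. The output space is $\Y$,
for instance $L^2([0,1])$.

\begin{hypothesis}\label{as:K}
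The kernel $K:\X\times\X\to\cL(\Y,\Y)$ is nonnegative, $\|K(x,x)\|\le\kappa^2$
for all $x$, and $\lambda>0$. We call $M=\kappa^2/\lambda$ the \emph{ratio}.
\end{hypothesis}

\begin{hypothesis}\label{as:Y}
The responses lie in a closed subspace $\Y_0\ne\{0\}$ of infinite codimension in
$\Y$. We write $\Pi$ for the orthogonal projection onto $\Y_0$.
\end{hypothesis}

For FRLSC, $\Y_0$ is the line spanned by $h$. For general functional responses,
Assumption~\ref{as:Y} holds after the curves are extended by zero to a longer
interval. Given examples $(x_i,y_i)_{i\le n}$, the \emph{prediction} of kernel
ridge regression is $\hat f=\Pi\hat F$, where $\hat F$ minimizes
\[
\frac1n\sum_{i=1}^n\|y_i-F(x_i)\|_\Y^2+\lambda\|F\|_{\mathcal F}^2
\]
over the reproducing kernel Hilbert space (RKHS) $\mathcal F$ of $K$.

Replacing $K$ by $K/\lambda$, we take $\lambda=1$ in all proofs. Kernels of ratio
$M$ are then exactly those of the form $K(x,z)=B(x)B(z)^*$, with
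$B(x)\in\cL(\W,\Y)$ and $\|B(x)\|^2\le M$. We give $\Y^n$ the norm
$\|\by\|_n^2=\frac1n\sum_i\|y_i\|^2$. A bold capital denotes restriction to the
sample, so that $\bB w=(B(x_i)w)_{i\le n}$, $\bB^*\by=\frac1n\sum_iB(x_i)^*y_i$
and $\|\bB\|^2\le M$. With these conventions,
\begin{equation}\label{eq:sol}
\hat f(x)=\Pi B(x)\hat w,\qquad
\hat w=\bB^*(I+\bB\bB^*)^{-1}\by=(I+\bB^*\bB)^{-1}\bB^*\by .
\end{equation}
Since $\sqrt t/(1+t)\le1/2$ and $t/(1+t)\le1$ for $t\ge0$, we have
\begin{equation}\label{eq:basic}
\|\hat w\|\le\tfrac12\|\by\|_n,\qquad \|\bB\hat w\|_n\le\|\by\|_n,\qquad
\|\hat f(x)\|\le\tfrac12\sqrt M\,\|\by\|_n .
\end{equation}
When the inputs are distinct they form an $n$-element set $S$, and we index the
responses by $S$.

\section{Linear Estimators as Operator-valued Kernel Ridge Regressions}
\label{sec:real}

We first isolate the properties expressed by~\eqref{eq:basic}. We then show that,
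when $M$ is large compared with $n^2$, they are the only restrictions on
out-of-sample predictions, up to a factor tending to four in $M$.

\subsection{Linear Estimators and Their Gain}

\begin{de}[Linear estimator of gain $\gamma$]\label{de:gain}
A linear estimator of size $n$ and gain $\gamma$ consists of a Hilbert space
$\cH$, operators $\Phi(x)\in\cL(\cH,\Y_0)$ of norm at most one, and, for each
$n$-element set $S\subset\X$, a linear map $V_S:\Y_0^S\to\cH$ such that
\[
\|V_S\by\|\le\gamma\|\by\|_n\qquad\text{and}\qquad\|\bPhi V_S\by\|_n\le\|\by\|_n .
\]
A pair $(K,\lambda)$ \emph{realizes} the estimator if $\hat f(x)=\Phi(x)V_S\by$
for every such $S$, every $\by\in\Y_0^S$ and every $x\notin S$.
\end{de}

No relation between the maps $V_S$ for different sets $S$ is required.

\begin{example}[Usual estimators]
For a kernel bounded by one, principal component regression with eigenvalue
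threshold $t$ has gain $t^{-1/2}$, and $j$ steps of Landweber iteration have gain
$\sqrt j$. Ridge regression with parameter $\lambda$ has gain
$1/(2\sqrt\lambda)$. This remains true if one adds any nonnegative quadratic
penalty computed from the inputs, such as a graph Laplacian penalty.
\end{example}

By~\eqref{eq:basic}, kernel ridge regression with ratio $M$ is a linear estimator
whose gain satisfies $M=4\gamma^2$: take $\Phi=\Pi B/\sqrt M$ and
$V_S\by=\sqrt M\hat w$. For the converse, let $M^*(n,\gamma)$ be the infimum of
the numbers $M$ such that every linear estimator of size $n$ and gain $\gamma$,
on any countable set, is realized with ratio $M$.

\begin{theo}[Cost of realization]\label{th:main}
Under Assumptions~\ref{as:K} and~\ref{as:Y}, for all $n\ge1$ and $\gamma\ge1$:
\begin{enumerate}[\normalfont (i)]
\item $\displaystyle M^*(n,\gamma)\asymp\gamma^2+\frac{n^2}{\log^2(2+n/\gamma)}$;
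\item for every $0<\eta\le1/2$,
\[
16\gamma^2-12\le M^*(n,\gamma)\le
\frac{16(1+\eta)}{(1-\eta)^3}\Big(\gamma+2\sqrt{n/\eta}\Big)^2
+\frac{36\pi^2n^2}{\eta^3}.
\]
\end{enumerate}
In particular, $M^*(n,\gamma)/\gamma^2\to16$ as $\gamma/n\to\infty$.
\end{theo}

The proof has three steps. We build a kernel that imitates any sufficiently
well-conditioned regularizer depending on $S$. We then encode the estimator in
such a regularizer. Finally, two examples give the lower bounds.

\subsection{A Kernel Building Scheme}

\begin{lemma}[Input-dependent regularizers]\label{le:ladder}
Let $0<\eta\le1/2$ and $\rho>0$. Let $\Z$ and $\Y_1\supseteq\Y_0$ be Hilbert
spaces, and let $B_0(x)\in\cL(\Z,\Y_1)$ satisfy $\|B_0(x)\|^2\le M_0$. For each
$n$-element set $S$, let $\Sigma_S$ be a self-adjoint operator on $\Z$ with
spectrum in $[s_-,s_+]$, where
\begin{equation}\label{eq:cond}
0<s_-\le s_+\le1,\qquad s_+/s_-<1+\rho^{-2}e^{-4\rho}.
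\end{equation}
Then there is a kernel of ratio
\[
M=\frac{M_0}{1-\eta}+\frac{4\pi^2n^2}{\eta\rho^2}
\]
whose prediction, for every $S$ and $\by\in\Y_0^S$, is $\hat f(x)=\Pi B_0(x)z$
with $z=\Sigma_S\bB_0^*(I+\bB_0\Sigma_S\bB_0^*)^{-1}\by$.
\end{lemma}

The parameter will have one component for each set of at most $n$ inputs. An
input $x$ ties the component of $A$ to that of $A\cup\{x\}$. On the sample $S$,
the only $n$-element set that is connected to the empty set is $S$, and this is
where we store $\Sigma_S$.

\medskip
\pf \textit{Weights.} Put $p_\ell=((\ell+1)(n+1-\ell))^{-1/2}$ for
$0\le\ell\le n$. The function $t\mapsto(t(n+2-t))^{-1/2}$ is convex and has
integral $\pi$ over $(0,n+2)$, so $\sum_\ell p_\ell\le\pi$. Define
\[
\mu_0=1-\eta,\qquad \mu_\ell=\frac{\eta p_\ell}{\pi}\quad(1\le\ell\le n),\qquad
r_\ell=\frac{\rho^2(p_\ell+p_{\ell+1})}{2\pi}\quad(0\le\ell<n).
\]
Then $\sum\mu_\ell\le1$, $\sum r_\ell\le\rho^2$, and $\mu_\ell\ge\eta p_\ell/\pi$
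for all $\ell$. For $0\le\ell<n$,
\[
\frac1{n-\ell}\le\frac2{n+1-\ell}\le2np_\ell^2,\qquad
\frac1{\ell+1}\le\frac2{\ell+2}\le2np_{\ell+1}^2 .
\]
It follows that
\begin{equation}\label{eq:edge}
\frac1{r_\ell}\Big(\frac n{(n-\ell)\mu_\ell}+\frac n{(\ell+1)\mu_{\ell+1}}\Big)
\le\frac{4\pi^2n^2}{\eta\rho^2}.
\end{equation}

\textit{The kernel.} Let $Q_S\ge0$ be bounded operators on $\Z$, to be chosen
below. For $A\subset\X$ with $|A|\le n$, put $\nu_A=\mu_{|A|}/\binom n{|A|}$. Let
$\W$ be the Hilbert space of families $w=(w_A)_{|A|\le n}$ in $\Z$ for which
\[
\|w\|^2=\sum_{|A|\le n}\nu_A\|w_A\|^2+\sum_{|A|=n}\langle w_A,Q_Aw_A\rangle
\]
is finite. Let $D(x)w$ be the family, indexed by the sets $A$ with $|A|<n$, whose
entry is zero if $x\in A$ and is
\[
\Big(r_{|A|}\tbinom{n-1}{|A|}\Big)^{-1/2}\,(w_{A\cup\{x\}}-w_A)
\]
otherwise. We measure it in the unweighted $\ell^2$ norm. For fixed $x$, the
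pairs $\{A,A'\}$ with $A'=A\cup\{x\}\ne A$ are disjoint, and
\[
\|w_{A'}-w_A\|^2\le(\nu_A^{-1}+\nu_{A'}^{-1})
\big(\nu_A\|w_A\|^2+\nu_{A'}\|w_{A'}\|^2\big).
\]
Hence $\|D(x)\|^2$ is at most the maximum over $\ell$ of the left side
of~\eqref{eq:edge}. For a number $0<\sigma\le1$ chosen below, put
\[
B(x)w=\big(\sqrt\sigma B_0(x)w_\emptyset,\ D(x)w\big).
\]
As $\nu_\emptyset=1-\eta$, we have $\|B(x)\|^2\le M$. The target space is
separable, so by Assumption~\ref{as:Y} it embeds in $\Y$ through an isometry that
fixes $\Y_0$. We take $K(x,x')=B(x)B(x')^*$.

\textit{The minimizer.} On the sample $S$, the objective is
\[
\|\by-\sqrt\sigma\bB_0w_\emptyset\|_n^2+\frac1n\sum_{x\in S}\|D(x)w\|^2+\|w\|^2 .
\]
No term links a subset of $S$ to a set that is not contained in $S$. So the
minimizer has $w_A=0$ for $A\not\subseteq S$. Permutations of $S$ act on the
remaining components, fix $w_\emptyset$ and $w_S$, and preserve the objective. By
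uniqueness of the minimizer, $w_A=u_{|A|}$ for some $u_0,\dots,u_n\in\Z$. The
last two terms of the objective become
\[
\sum_{\ell<n}\frac{\|u_{\ell+1}-u_\ell\|^2}{r_\ell}
+\sum_{\ell\le n}\mu_\ell\|u_\ell\|^2+\langle u_n,Q_Su_n\rangle .
\]
For $T\ge0$, the minimum over $u'$ of $\|u'-u\|^2/r+\langle u',Tu'\rangle$ is
$\langle u,T(I+rT)^{-1}u\rangle$. Eliminating $u_n,\dots,u_1$ in turn therefore
leaves $\langle u_0,\psi(Q_S)u_0\rangle$, where $\psi=\psi_0$ is defined by
\[
\psi_n(t)=\mu_n+t,\qquad
\psi_\ell(t)=\mu_\ell+\frac{\psi_{\ell+1}(t)}{1+r_\ell\psi_{\ell+1}(t)} .
\]

\textit{The range of $\psi$.} The function $\psi$ is continuous and strictly
increasing on $[0,\infty)$, and $0<\psi(0)\le\sum\mu_\ell\le1$. It equals
$(a_{11}t+a_{12})/(a_{21}t+a_{22})$, where
\[
(a_{ij})=
\begin{pmatrix}1&\mu_0\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\r_0&1\end{pmatrix}\cdots
\begin{pmatrix}1&0\\r_{n-1}&1\end{pmatrix}
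\begin{pmatrix}1&\mu_n\\0&1\end{pmatrix}
\]
has determinant one. In the expansion of this product, $a_{22}$ is a sum of
distinct squarefree monomials, each with $j$ factors $r_\ell$ and $j$ factors
$\mu_\ell$ for some $j\ge0$. The same holds for $a_{21}$ with $j+1$ factors
$r_\ell$. Thus
\[
a_{22}\le\sum_{j\ge0}\frac{\rho^{2j}}{j!\,j!}\le e^{2\rho},\qquad
a_{21}\le\sum_{j\ge0}\frac{\rho^{2j+2}}{(j+1)!\,j!}\le\rho^2e^{2\rho}.
\]
So $\psi(\infty)-\psi(0)=1/(a_{21}a_{22})\ge\rho^{-2}e^{-4\rho}$,
and~\eqref{eq:cond} gives $\psi(\infty)/\psi(0)>s_+/s_-$.

Now take $\sigma=s_+\psi(0)$. The spectrum of $\sigma\Sigma_S^{-1}$ lies in a
compact subinterval of $[\psi(0),\psi(\infty))$, so we can define
$Q_S=\psi^{-1}(\sigma\Sigma_S^{-1})\ge0$. In the variable $z=\sqrt\sigma u_0$,
the objective is then $\|\by-\bB_0z\|_n^2+\langle z,\Sigma_S^{-1}z\rangle$, and
its minimizer is the vector $z$ of the statement.
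\eop

\subsection{Realization of a Linear Estimator}

We now prove the upper bounds of Theorem~\ref{th:main}. We split each response
between two channels. The first records the responses, and the second makes the
predictions. The estimator is placed in the block of $\Sigma_S$ that couples them.

\medskip
\pf Fix $0<\eta\le1/2$ and $0<\theta\le\sqrt\eta(1-\eta)$, and put
\[
\delta=\sqrt{\eta/n},\qquad\gamma'=\gamma+2/\delta,\qquad
\beta=4\sqrt\eta\,\gamma'/\theta,\qquad\tau=(1-\eta)\beta^2 .
\]
Let $\mathcal A$ be the space of families $a=(a_x)_{x\in\X}$ in $\Y_0$ with
$\|a\|^2=\frac1n\sum_x\|a_x\|^2<\infty$. It contains each $\Y_0^S$ isometrically.
On $\cH'=\cH\oplus\mathcal A$, define $\Psi(x)(v,e)=\Phi(x)v+\delta e_x$, so that
$\|\Psi(x)\|^2\le1+\eta$. Let $\Z=\mathcal A\oplus\cH'$. Let
$\Y_1=\Y_0\oplus\Y_0$, and identify $y\in\Y_0$ with $(y,y)/\sqrt2$. Put
\[
B_0(x)(a,b)=\big(\eta^{-1/2}a_x,\ \beta\Psi(x)b\big).
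\]
Since $\beta^2\ge n/\eta$, we can take $M_0=(1+\eta)\beta^2$.

Fix $S$, and regard $V_S$ as a map into $\cH'$. Put $G=\bPsi\bPsi^*\ge\delta^2I$
and
\[
U=\frac\tau2\bPsi^*(I+\tau G)^{-1},\qquad Jb=b-(0,\delta^{-1}\bPsi b)\quad(b\in\cH').
\]
Then $\|U\|\le1/(2\delta)$ and $\|\bPsi U\|\le1/2$. Moreover $\bPsi J=0$, while
$\Psi(x)J=\Psi(x)$ for $x\notin S$. By the two inequalities of
Definition~\ref{de:gain},
\[
\|J(V_S-U)\|\le\gamma+\frac1{2\delta}+\frac1\delta\Big(1+\frac12\Big)=\gamma'.
\]
Define $T_S:\mathcal A\to\cH'$ to be $(4\sqrt\eta/\beta)J(V_S-U)$ on $\Y_0^S$ and
zero on its orthogonal complement. Then $\|T_S\|\le\theta$ and $\bPsi T_S=0$. Set
\[
\Sigma_S=\begin{pmatrix}\eta I&T_S^*\\T_S&(1-\eta)I\end{pmatrix}.
\]
Its spectrum lies between the eigenvalues $s_-\le s_+$ of
$\big(\begin{smallmatrix}\eta&\theta\\\theta&1-\eta\end{smallmatrix}\big)$. This
matrix has trace one and determinant at least $\eta^2(1-\eta)$, so
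$\eta^2/2\le s_-\le s_+\le1$.

We compute the vector $z=(a,b)$ of Lemma~\ref{le:ladder}. Because $\bPsi T_S=0$,
the operator $\bB_0\Sigma_S\bB_0^*$ is block diagonal with blocks $I$ and
$\tau G$. With $\bu=\by/(2\sqrt2)$ and $\bu'=(I+\tau G)^{-1}\by/\sqrt2$, we obtain
\[
a=\sqrt\eta\,\bu,\qquad b=\eta^{-1/2}T_S\bu+(1-\eta)\beta\bPsi^*\bu' .
\]
For $x\notin S$ we have $a_x=0$, and so
\[
\Pi B_0(x)z=\frac\beta{\sqrt2}\Psi(x)b
=\Psi(x)\big(J(V_S-U)\by+U\by\big)=\Phi(x)V_S\by .
\]
Whenever $\rho$ satisfies~\eqref{eq:cond}, the estimator is therefore realized
with ratio
\begin{equation}\label{eq:ratio}
M=\frac{16\eta(1+\eta)}{(1-\eta)\theta^2}\,\gamma'^2+\frac{4\pi^2n^2}{\eta\rho^2}.
\end{equation}

For (ii), take $\theta=\sqrt\eta(1-\eta)$ and $\rho=\eta/3$.
Condition~\eqref{eq:cond} holds because $2\eta^{-2}<9\eta^{-2}e^{-2/3}$,
and~\eqref{eq:ratio} is the stated bound.

For (i), write $t=n/\gamma$ and take $\eta=1/2$, $\rho=\frac1{20}\log(2+t)$ and
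$\theta=e^{-5\rho}/8$. Then $s_\pm=\frac12\pm\theta$ and
$s_+/s_-\le1+e^{-5\rho}$, so~\eqref{eq:cond} holds because $\rho^2<e^\rho$.
Now~\eqref{eq:ratio} gives
\[
M\le C\sqrt{2+t}\;\gamma'^2+\frac{Cn^2}{\log^2(2+t)},\qquad\gamma'=\gamma+2\sqrt{2n}.
\]
If $t\le1$, then $\gamma'\le4\gamma$ and the first term is at most $C\gamma^2$.
Otherwise $1<t\le n$, so $\gamma'\le4n/\sqrt t$ and the first term is at most a
constant times the second.
\eop

\subsection{Examples of Costly Estimators}

Two examples complete the proof of Theorem~\ref{th:main}. Fix a unit vector
$h\in\Y_0$ and put $\bh=(h,\dots,h)$. In both examples, $\Phi(x)$ and $V_S$ are
zero unless specified, and $\bPhi V_S=0$. Both predict a vector of norm $\gamma$
from the responses $\bh$. By~\eqref{eq:basic}, any kernel that realizes one of
them has $M\ge4\gamma^2\ge4$.

\begin{example}[Two samples that predict each other]\label{ex:two}
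Let $S$ and $S'$ be disjoint $n$-element sets and let $\cH=\R^2$. Put
$\Phi(x)v=v_1h$ on $S$ and $\Phi(x)v=v_2h$ on $S'$. Put
$V_S\by=\gamma\langle\by,\bh\rangle_n(0,1)$ and
$V_{S'}\by=\gamma\langle\by,\bh\rangle_n(1,0)$. Every realization has
$M\ge16\gamma^2-12$.
\end{example}

\pf Use the responses $\bh$ on both samples. Averaging over $S'$ the predictions
learned from $S$ gives
$\gamma=\langle\bB_{S'}\hat w_S,\bh\rangle_n\le\|\hat w_S\|\,\|\bB_{S'}^*\bh\|$.
The same holds with $S$ and $S'$ exchanged. Multiplying the two inequalities, we
see that one of the samples, say $S$, satisfies
$\gamma\le\|\hat w_S\|\,\|\bB_S^*\bh\|$.

Let $\nu$ be the spectral measure of $\bB_S\bB_S^*$ at $\bh$. It is a probability
measure on $[0,M]$, and by~\eqref{eq:sol},
\[
\frac{4\gamma}{\sqrt M}\le4\|\hat w_S\|^2+\frac{\|\bB_S^*\bh\|^2}M
=\int\Big(\frac{4t}{(1+t)^2}+\frac tM\Big)d\nu(t).
\]
For $t\le4$ the integrand is at most $1+4/M$. For $4\le t\le M$ it is at most
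$4/t+t/M$, a convex function that equals $1+4/M$ at both ends. Hence
$16\gamma^2\le M+8+16/M\le M+12$.
\eop

\begin{example}[Parity of the inputs]\label{ex:parity}
Let $n\ge2$, $\X=\{x_0\}\cup(\{1,\dots,n\}\times\{\pm1\})$, $\cH=\R$ and
$\Phi(x_0)v=vh$. For $S=\{(i,\varepsilon_i):i\le n\}$, put
$V_S\by=\gamma\langle\by,\bh\rangle_n\prod_i\varepsilon_i$. Every realization has
$M\ge(n-1)^2/\log^2(1+n/\gamma)$.
\end{example}

\pf Let $T_{n-1}$ be the Chebyshev polynomial of degree $n-1$, and put
$\chi(t)=T_{n-1}(1-2t/M)/T_{n-1}(1+2/M)$. Since $1+2/M\ge\cosh(M^{-1/2})$, we
have $|\chi|\le2e^{-u}$ on $[0,M]$, where $u=(n-1)/\sqrt M$. Since $\chi(-1)=1$,
there is a polynomial $g$ of degree $n-2$ with
\[
\frac1{1+t}=g(t)+\frac{\chi(t)}{1+t}.
\]
Both $\bB^*\bB$ and $\bB^*\bh$ are affine functions of $\varepsilon$. So
$\langle B(x_0)g(\bB^*\bB)\bB^*\bh,h\rangle$ is a polynomial in $\varepsilon$ of
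degree less than $n$, and is orthogonal to $\prod_i\varepsilon_i$ on the cube.
By~\eqref{eq:sol}, it differs from
$\langle\hat f(x_0),h\rangle=\gamma\prod_i\varepsilon_i$ by at most
\[
\sqrt M\max_{0\le t\le M}\frac{\sqrt t\,|\chi(t)|}{1+t}\le\sqrt Me^{-u}.
\]
Therefore $\gamma\le\sqrt Me^{-u}$. This gives $e^u-1\le ue^u\le n/\gamma$, which
is the claim.
\eop

Example~\ref{ex:two} is the lower bound in Theorem~\ref{th:main}(ii). The lower
bound in (i) follows from $M\ge4\gamma^2$ and, for $n\ge2$, from
Example~\ref{ex:parity}.

\section{Functional Regularized Least Squares Classification}
\label{sec:class}

From now on $\Y_0=\R h$ for a unit vector $h$, and we identify it with $\R$. Let
$\cC\subset\{\pm1\}^\X$ be a class of concepts. A \emph{problem} consists of a
distribution $P$ on $\X$, a concept $c\in\cC$ and a number $\omega\in[0,1]$.
Examples are independent, with $x\sim P$, $y\in\{\pm1\}$ and
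$\E[y\,|\,x]=\omega c(x)$. The problem is noiseless if $\omega=1$. The
\emph{risk} is
\[
R=\E\big(\hat f(x)-\omega c(x)\big)^2,
\]
where the expectation is over the sample and a new input $x$. The sign of
$\hat f(x)$ differs from $c(x)$ with probability at most $R/\omega^2$.

Theorem~\ref{th:main} requires distinct inputs. We use the tie-breaking device
familiar from nearest neighbor rules \citep{DGL96}: every training or test input
receives an independent uniform \emph{tag} in $\{1,\dots,L\}$, and the kernel is
defined on tagged inputs. All our lower bounds hold for every $L$, including
$L=1$.

\begin{de}[Optimal risk and factorization norm]
$\cE(\cC,n,M)$ is the infimum, over $L$ and all pairs $(K,\lambda)$ of ratio $M$,
of the supremum of $R$ over all problems, with $n$ examples. $\Gamma(\cC)$ is the
infimum of $\sup_c\|v_c\|$ over all representations
$c(x)=\langle v_c,\varphi(x)\rangle$ in a Hilbert space with $\|\varphi(x)\|\le1$.
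\end{de}

\subsection{Learning Algorithm}

We need a standard estimate for scalar ridge regression.

\begin{lemma}[Leave-one-out bound]\label{le:loo}
Let $\xi(x)$ take values in a Hilbert space of dimension $D\le\infty$, with
$\|\xi(x)\|^2\le m$, and write $g_u=\langle u,\xi(\cdot)\rangle$. Suppose that
$\E[y\,|\,x]=f(x)$ is bounded and that the conditional variance is at most
$\sigma^2$. Let $\hat u$ minimize $\frac1m\sum_i(y_i-g_u(x_i))^2+\|u\|^2$ on $m$
independent examples. Then, for every $u$ and with $0\cdot\infty=0$,
\[
\E(g_{\hat u}(x)-f(x))^2\le4\Big(\E(g_u(x)-f(x))^2+\|u\|^2+\sigma^2D/m\Big).
\]
\end{lemma}
\pf See Appendix~\ref{app:loo}. \eop

\begin{theo}[Learning a VC class]\label{th:upper}
If $\cC$ has VC dimension at most $d$, with $d\ge2$, then for all $n\ge1$ and
$M>0$,
\[
\cE(\cC,n,M)\le C\Big(n^{-1/(d+1)}+\frac{\Gamma(\cC)^2+n^2}M\Big).
\]
\end{theo}

We use two classical facts about a class of VC dimension at most $d$. First, for
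any distribution and any $0<\epsilon\le1$, it has an $\epsilon$-cover for the
probability of disagreement, made of its own elements, of size at most
\begin{equation}\label{eq:haussler}
e(d+1)(2e/\epsilon)^d\le(17/\epsilon)^d\qquad(d\ge2)
\end{equation}
\citep{Haussler95}. Second, for a family of sets of VC dimension at most $d$ and
the empirical measure $P_m$ of $m$ independent points, the variable
$Z=\sup_A(P(A)-P_m(A))_+/\sqrt{P(A)}$ satisfies
\begin{equation}\label{eq:vc}
\Pr[Z>t]\le4(2m+1)^de^{-mt^2/4}
\end{equation}
\citep{AST93}.

\medskip
\pf Put $\epsilon=17n^{-1/(d+1)}$ and $\gamma_0^2=M/C_1$, where $C_1$ is a large
universal constant. The zero kernel has risk at most one, so we may assume that
$\epsilon<1$, $\gamma_0\ge n$ and $\Gamma=\Gamma(\cC)<\infty$. Choose a
representation with $\|v_c\|\le2\Gamma$, and let $m=\lfloor n/2\rfloor\ge n/3$.

\textit{The estimator.} If two training tags coincide, it returns zero. Otherwise
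it sorts the examples by their tags. It chooses an $\epsilon$-cover
$c_1,\dots,c_D$ of $\cC$ for the empirical measure of the first $m$ inputs, with
$D\le n^{d/(d+1)}$ by~\eqref{eq:haussler}. For $u\in\R^D$, put
\[
g_u=\sum_ju_jc_j,\qquad
\|u\|_*^2=\frac Dm\sum_ju_j^2+\gamma_0^{-2}\Big\|\sum_ju_jv_{c_j}\Big\|^2 .
\]
The estimator returns $g_{\hat u}$, where $\hat u$ minimizes the mean squared
error on the next $m$ examples plus $\|u\|_*^2$. Note that
$g_u(x)^2\le m\|u\|_*^2$ for all $x$.

\textit{Its gain.} As in~\eqref{eq:basic},
$\|\hat u\|_*^2\le\frac1{4m}\sum_iy_i^2\le\|\by\|_n^2$. For a tagged input
$\tilde x=(x,l)$ and a square-summable family $e$ indexed by tagged inputs, put
\[
\Phi(\tilde x)(v,e)=\frac{\langle v,\varphi(x)\rangle+e_{\tilde x}}{\sqrt2},\qquad
V_S\by=\sqrt2\Big(\sum_j\hat u_jv_{c_j},\ -g_{\hat u}1_S\Big).
\]
Then $\Phi(\cdot)V_S\by$ vanishes on $S$ and equals $g_{\hat u}$ outside $S$. The
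squared gain is at most $2(\gamma_0^2+nm)\le4\gamma_0^2$. If $C_1$ is large
enough, Theorem~\ref{th:main} gives a kernel of ratio $M$ that realizes this
estimator.

\textit{Its risk.} Condition on the $n+1$ tags being distinct. The sorted
examples are then independent with the original distribution. Let $c_j$ be an
element of the cover within empirical distance $\epsilon$ of $c$.
Apply~\eqref{eq:vc} to the sets $\{c\ne c'\}$, $c'\in\cC$. Since
$P(A)\le2P_m(A)+Z^2$,
\[
\E\,P(c\ne c_j)\le2\epsilon+Cd\log(n)/n\le C\epsilon,
\]
where we used $d\le\log n$, which follows from $\epsilon<1$. Now apply
Lemma~\ref{le:loo} in $(\R^D,\|\cdot\|_*)$, conditionally on the first $m$
inputs, taking for $u$ the $j$th coordinate vector times $\omega$. The risk is at
most $C\epsilon+8D/m+16\Gamma^2/\gamma_0^2$, which has the required order.

Finally, two tags coincide with probability at most $(n+1)^2/L$, and the loss is
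then at most $(1+\sqrt M)^2$ by~\eqref{eq:basic}. This contribution tends to zero
as $L\to\infty$.
\eop

\subsection{Generalization Analysis}

In contrast with a stability bound, Theorem~\ref{th:upper} contains no term that
grows with $M/n$. The next result shows that its dependence on $n$ and on $M$ is
optimal.

\begin{theo}[Optimal risk for VC classes]\label{th:tight}
Let $d\ge2$, let $N=q^d$ for a prime power $q$, and let $n^2\le N^{1-1/d}$. For
every $M>0$,
\[
\max_\cC\ \cE(\cC,n,M)\asymp\min\Big\{1,\ n^{-1/(d+1)}+\frac{N^{1-1/d}}M\Big\},
\]
where the maximum is over the classes of VC dimension at most $d$ on $N$ points.
The constants do not depend on $d$.
\end{theo}
\pf See Appendix~\ref{app:tight}. \eop

\subsection{Comparison with Scalar-valued and Separable Kernels}

We first bound the advantage of FRLSC over its scalar counterpart.

\begin{prop}[Scalar simulation]\label{pr:scalar}
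Suppose that FRLSC with a kernel $K$, ratio $M$ and any number of examples has
risk $R$ on a noiseless problem. Then scalar ridge regression with the kernel
$\langle K(\cdot,\cdot)h,h\rangle$, $m$ examples and parameter $\kappa^2/m$ has
risk at most $4R+M/m$ on that problem.
\end{prop}
\pf Apply Lemma~\ref{le:loo} with $\sigma=0$, $\xi(x)=\sqrt{m/M}\,B(x)^*h$ and
$u=\sqrt{M/m}\,\E\hat w$. The function $g_u=\E\hat f$ has risk at most $R$ by
Jensen's inequality, and $\|u\|^2\le M/(4m)$ by~\eqref{eq:basic}.
\eop

So, for noiseless labels, there is little to gain in the range $M\ll n$ covered
by the stability bound of \citet{K16}. Outside that range the advantage allowed
by Proposition~\ref{pr:scalar} is attained, even against a much wider family of
kernels than the scalar ones.

\begin{de}[Kernel of finite type]
A kernel is of finite type if, for some finite $m$ and some $\sigma$-finite
measure space $\Omega$, its output space can be identified with
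$L^2(\Omega;\R^m)$ in such a way that $(K(x,z)u)(t)=K_t(x,z)u(t)$ for
$m\times m$ matrices $K_t(x,z)$.
\end{de}

Here we also allow finite-dimensional output spaces. The definition covers scalar
and matrix-valued kernels, and all multiplication operator kernels. By the
spectral theorem it covers every separable kernel $g(x,z)T$, including the
integral operator kernel used in the experiments of \citet{K16}.

\begin{theo}[Kernels of finite type]\label{th:finite}
For every integer $s\ge1$ there is a class $\cC_s$ on a countable set, of VC
dimension at most $3$ and with $\Gamma(\cC_s)^2\le10s$, with the following
property. For every bounded kernel of finite type, every $\lambda>0$, and all $L$
and $n$, the supremum of the risk of FRLSC over noiseless problems is at least
$1-n/s$.
\end{theo}
\pf See Appendix~\ref{app:finite}. \eop

\begin{rem}
Fix $0<\epsilon\le1/10$ and let $s$ be large. By Theorem~\ref{th:upper}, FRLSC
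learns $\cC_s$ to risk $\epsilon$ under all input distributions with
$n=O(\epsilon^{-4})$ examples and ratio $M=O(s/\epsilon)$. A bounded kernel of
finite type needs at least $s/2$ examples to reach risk $1/2$, whatever its
ratio. For fixed $\epsilon$ this is a constant multiple of $M$, which matches
Proposition~\ref{pr:scalar}.
\end{rem}

\begin{rem}
The lower bounds of this section concern the squared loss, which is the loss that
the method minimizes. The sign of $\hat f$ does not depend on its scale, and we
claim no lower bound on the misclassification rate.
\end{rem}

\section{Conclusion}

We have determined the ratio $\kappa^2/\lambda$ that operator-valued kernel ridge
regression needs in order to realize all linear estimators of a given gain, on
samples of distinct inputs and when the responses leave infinitely many output
directions unused. For classification with the squared loss, this confirms that
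operator-valued kernels can be far more economical in examples than scalar ones.
It also quantifies the advantage, and shows that on the class attaining it both
infinite-dimensional outputs and a nonseparable kernel are necessary.

Three questions remain. Theorem~\ref{th:tight} does not cover sample sizes with
$n^2>N^{1-1/d}$. We do not know whether Theorem~\ref{th:upper} holds without
tags. Most importantly for applications, it would be useful to find efficiently
computable kernels that retain part of the advantage.

\appendix

\section{Proof of Lemma~\ref{le:loo}}\label{app:loo}

Draw $m+1$ examples. Let $G$ be the Gram matrix of their features, and let
$H=G(G+mI)^{-1}$. Then $1-H_{ii}\ge m/(G_{ii}+m)\ge1/2$. Write
$\mathbf f=(f(x_i))_i$ and $\varepsilon_i=y_i-f(x_i)$. By the leave-one-out
formula, the estimator trained on all examples except the $i$th predicts
$\sum_{j\ne i}H_{ij}y_j/(1-H_{ii})$ at $x_i$. Its error with respect to $f(x_i)$
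is
\[
\frac{((H-I)\mathbf f)_i+\sum_{j\ne i}H_{ij}\varepsilon_j}{1-H_{ii}} .
\]
Given the inputs, the expected squares of these errors sum to at most
$4(|(I-H)\mathbf f|^2+\sigma^2\tr H^2)$, where $|\cdot|$ is the Euclidean norm.
We have $\tr H^2\le D$. Since $H\mathbf f$ is the ridge fit of $\mathbf f$,
\[
|(I-H)\mathbf f|^2\le\sum_i(g_u(x_i)-f(x_i))^2+m\|u\|^2 .
\]
Take expectations, use exchangeability, and divide by $m+1$.
\eop

\section{Proof of Theorem~\ref{th:tight}}\label{app:tight}

\textit{Upper bound.} By Theorem~\ref{th:upper} it suffices to show that
$\Gamma(\cC)\le53N^b$, where $b=(1-1/d)/2$. This is a routine chaining estimate,
parallel to the discrepancy bound of \citet{Matousek95}. The number $\Gamma(\cC)$
is the maximum trace norm of the matrix $(\sqrt{\mu(c)P(x)}\,c(x))_{c,x}$ over
probability vectors $\mu$ and $P$ \citep{LSS08}. Let $s_1\ge s_2\ge\cdots$ be its
singular values, so that $\sum s_j^2=1$. Replacing each concept by its
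representative in a cover~\eqref{eq:haussler} of size at most $r$ gives a matrix
of rank at most $r$. Hence $\sum_{j>r}s_j^2\le68r^{-1/d}$, an inequality that is
trivial when $17r^{-1/d}>1$. The Cauchy--Schwarz inequality on dyadic blocks and
$b\ge1/4$ give
\[
\sum_js_j\le1+\sqrt{68}\sum_{i\ge0:\,2^i<N}2^{ib}
\le1+\frac{\sqrt{68}\,N^b}{1-2^{-1/4}}\le53N^b .
\]

\textit{The hard class.} For a prime power $p$, consider the $p^d$ hyperplanes
\[
H=\{(x',x_d)\in\F_p^{d-1}\times\F_p:\ x_d=a\cdot x'+a_0\}.
\]
The class consists of the concepts $c_H=2\cdot1_H-1$ and the constant $-1$. Its
VC dimension is at most $d$. Indeed, if $d+1$ points were shattered, the
parameters $(a,a_0)$ of the hyperplanes through the first $j$ of them,
$0\le j\le d+1$, would form a strictly decreasing chain of $d+2$ nonempty affine
subspaces of $\F_p^d$.

Let $A$ be the matrix with entries $A_{Hx}=1_H(x)-1/p$. Each point lies on
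$p^{d-1}$ hyperplanes. Two distinct points lie on no common hyperplane if they
have the same $x'$, and on $p^{d-2}$ otherwise. Therefore
\begin{equation}\label{eq:inc}
A^\top A=p^{d-1}Q,
\end{equation}
where $Q$ is the orthogonal projection onto the functions that sum to zero over
$x_d$ for each $x'$. Its rank is $r=p^d-p^{d-1}\ge p^d/2$.

\medskip
\textit{Lower bound in $n$.} Let $p$ be the least power of two exceeding
$n^{1/(d+1)}$, or $q$ if that is smaller. Then $n\le p^{d+1}$ and
$p\le2n^{1/(d+1)}$. Use $p^d$ of the $N$ points, and extend the concepts by $-1$.
Let $P$ be uniform on these points, let $\omega=1/2$, and draw $H$ uniformly.

Condition on the tagged training inputs. Averaging the prediction over the test
tag does not increase the risk, and yields a vector $W\by$ for some $p^d\times n$
matrix $W$. Let $\Xi$ be the $n\times p^d$ matrix that restricts a function to
the sample. By~\eqref{eq:inc}, the regression function $1_H-1/2$ has covariance
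$Q/p$. The noise has variance $3/4$. So the conditional risk, averaged over $H$,
is at least
\[
p^{-d}\Big(\frac1p\|(W\Xi-I)Q\|_F^2+\frac34\|W\|_F^2\Big),
\]
where $\|\cdot\|_F$ is the Frobenius norm. Put $t=\tr(W\Xi Q)$. The
Cauchy--Schwarz inequality gives $\|(W\Xi-I)Q\|_F^2\ge(r-t)^2/r$ and
$\|W\|_F^2\ge t^2/n$. Minimizing over $t$, we find that the risk is at least
\[
\frac{p^{-d}r^2}{pr+4n/3}\ge\frac1{2p+16n/(3p^d)}\ge\frac1{8p}
\ge\frac{n^{-1/(d+1)}}{16}.
\]

\textit{Lower bound in $M$.} Now take $p=q$. Suppose that a kernel of ratio $M$
has risk at most $\epsilon$ on all noiseless problems, where $0<\epsilon\le1/32$.
Put $\alpha=16\epsilon\le1/2$. Let $P_H$ spread mass $\alpha$ uniformly on $H$
and mass $1-\alpha$ uniformly on its complement.

The function $1_H$ is half the difference of the concepts $c_H$ and $-1$. By
linearity, the prediction computed from the labels $1_H(x_i)$ has mean squared
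error at most $\epsilon$ with respect to $1_H$ under $P_H$. Let $g_H$ be its
expectation over the sample and the test tag. The mean of $g_H$ on $H$ is at
least $1-\sqrt{\epsilon/\alpha}=3/4$, and its mean on the complement is at most
$1/4$. The difference of the two means is
\[
\frac{q^2}{N(q-1)}\sum_xA_{Hx}\,g_H(x)\ge\frac12 .
\]
By~\eqref{eq:basic}, $g_H(x)=\langle w_H,b_x\rangle$, where $w_H=\E\hat w$ has
norm at most $\sqrt\alpha/2$, and $b_x$, the mean of $B(x,l)^*h$ over tags $l$,
has norm at most $\sqrt M$. By~\eqref{eq:inc},
\[
\frac1N\sum_{H,x}A_{Hx}\langle w_H,b_x\rangle\le\tfrac12\,q^{(d-1)/2}\sqrt{\alpha M}.
\]
Since $q^2/(N(q-1))\le2q^{1-d}$, we obtain $1/2\le\sqrt{\alpha M/q^{d-1}}$, that
is, $\epsilon\ge N^{1-1/d}/(64M)$. The optimal risk is therefore at least
$\min\{1/32,\ N^{1-1/d}/(64M)\}$. The larger of the two lower bounds has the
order claimed.
\eop

\section{Proof of Theorem~\ref{th:finite}}\label{app:finite}

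\textit{The class.} The input set is a disjoint union of blocks
$\{1,\dots,s\}\times\F_q$, one for each integer $j\ge1$, where $q=q_j\ge s$ is a
prime chosen below. For each of the $q^3$ polynomials $g$ of degree at most two
over $\F_q$, let $U_g=\{(i,g(i)):i\le s\}$. The concept $c_g$ takes independent
uniform signs on $U_g$, and equals $-1$ everywhere else. Let $P_g$ be uniform on
$U_g$.

Three distinct points lie in $U_g$ for at most one $g$. Shattering four points
would require two concepts that are positive on the same three points, so the VC
dimension is at most three. Let $e_x$ be the standard basis of $\ell^2(\X)$. The
representation $\varphi(x)=(1,e_x)/\sqrt2$, $v_c=\sqrt2(-1,c+1)$ shows that
$\Gamma^2\le2+8s\le10s$.

\medskip
\textit{Matrix-valued kernels.} Fix $j$, and consider integers $m,n,L\le j$.
Consider the $m\times m$ matrix-valued kernels on the tagged block with
$\lambda=1$ and ratio $j$, the label direction being the first basis vector. For
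such a kernel, put
\[
Z_g(K)=\E\big[\hat f(x)\,c_g(x)\,1\{x\notin\{x_1,\dots,x_n\}\}\big].
\]
The expectation is taken in the noiseless problem $(P_g,c_g)$, and the indicator
refers to untagged inputs. For a fixed $K$, the $Z_g(K)$ are independent
functions of the random signs. They have mean zero, because the sign at an unseen
point is independent of the prediction there. By~\eqref{eq:basic},
$|Z_g(K)|\le\sqrt j/2$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pr\Big[q^{-3}\sum_gZ_g(K)>1/j\Big]\le e^{-2q^3/j^3}.
\end{equation}

For given labels, a prediction is a continuous function of the block kernel
matrix of the $n+1$ points involved. This matrix ranges over a compact set of
positive semidefinite matrices that does not depend on $q$. So there is
$\delta=\delta(j)>0$ such that two kernels whose entries differ by at most
$\delta$ have predictions within $1/j$ of each other.

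A kernel has at most $(j^2sq)^2$ entries, all in $[-j,j]$. The set of kernels
therefore contains a $\delta$-net of size at most $e^{C'q^2}$, where $C'$ depends
only on $j$ and $s$. For large $q$, we apply~\eqref{eq:hoeff} with a union bound
over these nets and over $m,n,L\le j$. This gives a choice of signs for which
\begin{equation}\label{eq:corr}
q^{-3}\sum_gZ_g(K)\le2/j
\end{equation}
holds for all the kernels under consideration. Fix such a prime $q_j$ and such
signs for every $j$. This defines $\cC_s$.

\medskip
\textit{Kernels of finite type.} Let $K$ be of finite type, with $\lambda=1$ and
ratio $M$. Since the input set is countable, $K_t$ is a nonnegative matrix-valued
kernel of ratio $M$ for almost every $t$. The linear system in~\eqref{eq:sol}
decouples over $t$, and so
\[
\hat f=\int_\Omega\hat f_t\,|h(t)|^2\,dt,
\]
where $\hat f_t$ is the prediction for the kernel $K_t$ and the label direction
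$h(t)/|h(t)|$. After a rotation of $\R^m$, this direction is the first basis
vector. As $Z_g$ is linear in the prediction and $\int|h|^2=1$,
inequality~\eqref{eq:corr} holds for $K$ on every block with
$j\ge\max\{m,n,L,M\}$. In each such block, some $g$ has $Z_g(K)\le2/j$. The risk
on the problem $(P_g,c_g)$ is at least
\[
\Pr[x\notin\{x_1,\dots,x_n\}]-2Z_g(K)\ge1-\frac ns-\frac4j .
\]
Letting $j\to\infty$ completes the proof.
\eop

\end{document}
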